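# NECESSARY AND SUFFICIENT CONDITIONS FOR THE ASYMPTOTIC MINIMAX CHARACTER OF THE SAMPLE DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

**Summary.** Kiefer and Wolfowitz [1] proved that the sample distribution function (d.f.) of $n$ observations in $R^m$ is asymptotically minimax for the loss $W(n^{1/2}\sup|g-F|)$, provided $W$ is continuous, nondecreasing, and of restricted growth. For each fixed $m$ we determine exactly which nonnegative nondecreasing $W$ have this property, when the estimate $g$ may be any real function. The condition is that $\int_0^t r^{2m-1}W(r)e^{-2r^2}dr$ vary slowly as $t\to\infty$ (Theorem 1). Theorem 2 gives a necessary and sufficient condition when $W$ depends arbitrarily on $n$. Theorem 3 (Section 7) evaluates, to within a factor $1+o(1)$, the minimax probability of an error exceeding $\epsilon$ when $\epsilon\to0$ and $n\epsilon^2\to\infty$. A linear shrinkage of the sample d.f. attains this value throughout that range. The sample d.f. itself does so only when $n\epsilon^4\to0$.

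## 1. Introduction and preliminaries

The asymptotic minimax character of the sample d.f. was established in [3] for $m=1$ and in [1] for all $m$. Theorem 1 of [1] assumes that $W$ is continuous and that $\int_0^\infty rW(r)e^{-c_m'r^2}dr<\infty$, where $c'_m$ is the exponent in the tail bound of [2]. Kiefer [4] showed that any $c_m'<2$ will serve. Adler and Brown [5] found the order $r^{2m-2}e^{-2r^2}$ of the largest tail of the Gaussian limit, and Talagrand [6] obtained finite-sample bounds of the form $e^{-2r^2}$ times a power of $r$. Millar [7] placed the lower bound within the general theory of limit experiments.

These results permit a comparison of the risk of the sample d.f. and the minimax risk through a common finite limit. They do not decide the question when the limit is infinite, or when $W$ depends on $n$ and both risks tend to zero. In those cases one needs bounds with small *relative* error for probabilities which tend to zero. Lower bounds of this precision were obtained for finite-dimensional parameters by Ermakov [8], while the general theory of [9] concerns logarithms of probabilities. For $m=1$, Yu and Phadia [10] proved that the best invariant estimator is exactly minimax for the Kolmogorov–Smirnov loss. When $m>1$, however, invariant procedures no longer have constant risk.

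There are two main difficulties. First, the upper bound must have the correct constant uniformly in $F$, although $F$ may be singular and may change with $n$. This is treated in Section 3. Second, the lower bound must have the same constant for every procedure, and one a priori distribution must serve for errors of different orders at once. This is treated in Sections 4 and 5. Section 6 combines the two bounds.

We turn to notation. The dimension $m$ is fixed. Let $\mathfrak F$ be the class of all d.f.'s on $R^m$, $\mathfrak F^c$ the continuous ones, and $\mathfrak F^*$ the copulas, that is, those with marginals uniform on $[0,1]$. The class $\mathfrak F^*$ is compact in the supremum norm $\|\cdot\|$. We use the same letter for a d.f. and its measure, and put $O_x=\{z:z\le x\}$. Let $S_n$ be the sample d.f. of $n$ independent observations from $F$, and $D_n=\|S_n-F\|$. *The letters $r$ and $\epsilon$ are always related by $r=n^{1/2}\epsilon$.* The letter $C$ denotes positive constants independent of $n$.

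A procedure selects, possibly by randomization, a real function $g$ on $R^m$. As in [1], whose measurability conventions we adopt, $g$ need not be a d.f. A *weight function* is any nondecreasing $W:[0,\infty)\to[0,\infty)$. Put
$$R_n(W)=\sup_{F\in\mathfrak F}E_FW(n^{1/2}D_n),\qquad M_n(W)=\inf_g\sup_{F\in\mathfrak F}E_FW(n^{1/2}\|g-F\|).$$
The sample d.f. is *asymptotically minimax* for $\{W_n\}$ if $M_n(W_n)/R_n(W_n)\to1$.

**THEOREM 1.** *Let $W$ be a weight function, not identically zero, and let*
$$V(t)=\int_0^t r^{2m-1}W(r)e^{-2r^2}\,dr .$$
*The sample d.f. is asymptotically minimax for $W$ if and only if*
$$\lim_{t\to\infty}V(2t)/V(t)=1. \tag{1.1}$$

For example, if $W(r)=r^{-a}e^{2r^2}$ for large $r$, the condition is $a\ge2m$. None of these functions is covered by [1], and for $a=2m$ the maximum risk tends to infinity.

Theorem 1 will be deduced from the following result. Write $W^t(r)=W(\min(r,t))$.

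**THEOREM 2.** *Let $W_n$ be weight functions with $R_n(W_n)>0$ for large $n$. The sample d.f. is asymptotically minimax for $\{W_n\}$ if and only if*
$$\lim_{n\to\infty}R_n\big(W_n^{\delta n^{1/4}}\big)\big/R_n(W_n)=1\quad\text{for every }\delta>0. \tag{1.2}$$

All three theorems also hold with $\mathfrak F^c$ in place of $\mathfrak F$, since our lower bounds use only continuous d.f.'s.

We shall use the following known results.

A. ([2]; see (1.8) and (1.9) of [1].) $P_F\{D_n\ge\epsilon\}\le Ce^{-r^2/C}$ for all $F,n,r$, where $C$ depends only on $m$.

B. ([11], Section 2.8, and [12].) For $F\in\mathfrak F^c$, let $B_F$ be the continuous centered Gaussian process with covariance $F(x\wedge x')-F(x)F(x')$, and put $Q_F(r)=P\{\|B_F\|>r\}$. This function depends only on the copula of $F$. It is continuous and positive, and equals 1 for $r\le0$. If $F_n\to F$ in $\mathfrak F^*$, then $P_{F_n}\{n^{1/2}D_n>r\}\to Q_F(r)$ uniformly in $r$. By a diagonal argument, $F\mapsto Q_F$ is therefore continuous on $\mathfrak F^*$ for the supremum norms, and the $Q_F$ are equicontinuous.

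C. (Anderson [13].) A centered normal distribution gives a symmetric convex set at least as much probability as any translate of that set.

D. (Ramsey [14].) If the $n$-element sets of positive integers are divided into finitely many classes, there is an infinite set all of whose $n$-element subsets lie in one class.

Two elementary facts will also be needed. Let $dW$ be the Stieltjes measure of $W$, with mass $W(0+)$ at 0. For any chance variable $Y\ge0$,
$$\int P\{Y>r\}\,dW(r)\le EW(Y)\le\int P\{Y\ge r\}\,dW(r). \tag{1.3}$$
Also, a sample from any $F$ can be obtained from a sample from a copula by coordinatewise quantile transformations. This does not increase the error of an estimate of the form $g(x)=\varphi(S_n(x))$. The maximum risk of such an estimate may thus be computed over $\mathfrak F^*$.

## 2. The exponent and the constant

For $\kappa\ge0$ and $0<b\le\frac12$ define
$$g_{\kappa,b}=S_n-\frac{\kappa}{1+\kappa}\,[S_n-\tfrac12]_b ,$$
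where $[y]_b$ is the point of $[-b,b]$ nearest to $y$. This is a strictly increasing function of $S_n$. It is linear when $b=\frac12$, and equals $S_n$ when $\kappa=0$. Shrinkage toward $\frac12$ is familiar from the minimax estimators of Hodges and Lehmann [15] and Phadia [16] for quadratic loss.

Let
$$H(s,p)=s\log\frac sp+(1-s)\log\frac{1-s}{1-p},\qquad I(\epsilon)=\min_pH(p+\epsilon,p).$$
With $v=p-\frac12$, Taylor's formula gives
$$H(p+d,p)=d^2\int_0^1\frac{4(1-t)\,dt}{1-4(v+td)^2}=d^2\Big(2+8v^2+\frac{16}3vd+\frac43d^2+\cdots\Big). \tag{2.1}$$
The omitted terms have degree at least four in $(v,d)$ and a nonnegative sum. In particular we recover the known inequality $I(\epsilon)\ge2\epsilon^2+\frac49\epsilon^4$. Define
$$\Phi(u)=H\big(\tfrac12+(1+\kappa)u,\ \tfrac12+u-\epsilon\big),$$
$$\kappa_\epsilon=\frac{4\epsilon}{(1-4\epsilon^2)\log\frac{1+2\epsilon}{1-2\epsilon}}-1=\frac83\epsilon^2+O(\epsilon^4). \tag{2.2}$$
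We call a sequence $\epsilon=\epsilon_n$ *moderate* if $\epsilon\to0$ and $r\to\infty$. Statements about sequences apply equally to subsequences.

**LEMMA 1.** *There is a $u_0\in(0,\frac14)$ with the following property. Let $\epsilon$ be moderate and $\kappa=o(\epsilon)$. For large $n$, $\Phi$ has a unique minimum $J=J(\epsilon,\kappa)$ on $[-u_0,u_0]$, at a point $u^*\to0$. On this interval*
$$n\Phi(u)\ge nJ+4r^2(u-u^*)^2,$$
*and $n\Phi(u)=nJ+8r^2(u-u^*)^2+o(1)$ when $r(u-u^*)$ is bounded. Moreover,*
$$J=2\epsilon^2+4\epsilon^4-\tfrac12\big(\kappa-\tfrac83\epsilon^2\big)^2+O(\epsilon^6+\kappa^4/\epsilon^2). \tag{2.3}$$
*If $\kappa=0$, then $J=I(\epsilon)$. If $\kappa=\kappa_\epsilon$, then $u^*=0$ and $J=-\frac12\log(1-4\epsilon^2)$.*

PROOF. Put $\beta=\kappa/\epsilon$. By (2.1), $\Phi/\epsilon^2$ is analytic in $(u,\epsilon,\beta)$ near the origin, and equals
$$2+8u^2+4\beta u-\tfrac{32}3\epsilon u+4\epsilon^2$$
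plus terms of degree at least four. Its second derivative in $u$ is $16+O(u^2+\epsilon^2+\beta^2)$. This gives the assertions through (2.3).

If $\kappa=0$ and $|u|>u_0$, the integral in (2.1) exceeds 2 by a fixed amount for small $\epsilon$. Hence $J=I(\epsilon)$. Finally, (2.2) is the solution of $\Phi'(0)=0$. ∎

Our probabilities will be measured in units of
$$\tau=\tau(\kappa)=2(8r^2)^{m-1}e^{-nJ(\epsilon,\kappa)}. \tag{2.4}$$

To describe their coefficients we use weighted versions of the shuffles of [17]. Let $\sigma_1,\dots,\sigma_m$ be bijections of $\{1,\dots,N\}$ onto $\{0,\dots,N-1\}$. *Segment $i$* consists of the points
$$N^{-1}(\sigma_1(i)+t,\dots,\sigma_m(i)+t),\qquad0<t<1 .$$
A *shuffle* $F_w$ spreads mass $w_i>0$ uniformly over segment $i$, where $\sum w_i=1$.

A *frame* is an ordered $m$-tuple $(i_1,\dots,i_m)$ with $\sigma_j(i_j)>\sigma_j(i_l)$ whenever $l\ne j$. It is determined by the set of its entries. Its *core* is the set of $i$ with $\sigma_j(i)<\sigma_j(i_j)$ for all $j$. Its *cube* is the set of $x$ with $x_j=(\sigma_j(i_j)+t_j)/N$, $0<t_j<1$. For such $x$, the orthant $O_x$ contains the core segments and the initial fraction $t_j$ of each segment $i_j$, and meets no other segment. Hence
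$$F_w(x)=w(\text{core})+y_1+\dots+y_m,\qquad y_j=w_{i_j}t_j. \tag{2.5}$$

Take the image under (2.5) of Lebesgue measure $dy$ on $\prod_j(0,w_{i_j})$, and sum over the frames. Let $\pi_{F_w}(p)$ be the density of the resulting measure. For $m\ge2$ it is continuous in $(w,p)$. For $m=1$ it equals 1 on $(0,1)$. Define
$$K_m=\sup\{\pi_{F'}(\tfrac12):F'\text{ a shuffle}\}. \tag{2.6}$$
For $F\in\mathfrak F^*$, let $K(F)\le K_m$ be the limit as $\eta\downarrow0$ of the same supremum, restricted to shuffles whose copulas lie within $\eta$ of $F$.

**LEMMA 2.** (a) *Shuffles with equal weights are dense in $\mathfrak F^*$.*

(b) *$0<K_m\le1/(2^{m-1}(m-1)!)$, with equality on the right for $m\le3$.*

(c) *If the copulas of shuffles $F_n'$ tend to $F$, and $p_n\to\frac12$, then $\limsup\pi_{F'_n}(p_n)\le K(F)$.*

PROOF. (a) Let the $\sigma_j$ be the coordinate ranks of a sample of size $N$ from $F$. The corresponding shuffle with equal weights is a copula, and tends to $F$ almost surely by the Glivenko–Cantelli theorem.

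(b) Put $v_j=F_w(x_1,\dots,x_j,1,\dots,1)$. On the cube of a frame, $v_j$ is a constant plus $y_1+\dots+y_j$, so $y\mapsto v$ preserves volume. The map $x\mapsto v$ is one-to-one on the union of the cubes. Indeed, given $x_1,\dots,x_{j-1}$, the value $v_j$ is nondecreasing in $x_j$ and strictly increasing near the point in question. The image lies in $\{1\ge v_1\ge\dots\ge v_m\ge0\}$. Thus $\pi_{F_w}(p)\le(1-p)^{m-1}/(m-1)!$.

Equal weights with $N=m$ and $\sigma_j(j)=m-1$ give $\pi(\frac12)>0$, and attain the bound for $m\le2$. For $m=3$ take equal weights with $N=4$, $\sigma_j(j)=3$, and $\sigma_j(4)=2$. There are four frames, each contributing $1/32$.

(c) Adjoin a segment of weight $a\le2|p_n-\frac12|$, and multiply the old weights by $1-a$. Place the new segment below all the others if $p_n<\frac12$, and above them if $p_n>\frac12$. Choose $a$ so that the level $p_n$ becomes $\frac12$. Old frames remain frames, so the new density at $\frac12$ is at least $(1-a)^{m-1}\pi_{F'_n}(p_n)$. The copula changes by at most $(m+1)a$. ∎

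## 3. Upper bounds which are uniform in $F$

The main object of this section is the following lemma.

**LEMMA 3.** *Let $F_n\to F$ in $\mathfrak F^*$, let $\epsilon$ be moderate, let $\kappa=o(\epsilon)$, and fix $b$. Then*
$$P_{F_n}\{\|g_{\kappa,b}-F_n\|\ge\epsilon\}\le(K(F)+o(1))\,\tau(\kappa).$$

We shall divide the unit cube into small boxes. In most of them the increment of $S_n$ is nearly a sum of $m$ independent one-parameter processes. This local picture goes back, for regular fields, to Hogan and Siegmund [18]. Two supplementary lemmas come first.

**LEMMA 4.** *Let $\mathcal N$ be the counting measure of $n$ observations from $F$, or a Poisson process with mean measure $nF$ (where $n$ need not be an integer). For a Borel set $G$ put $Y_G=\sup_x|(\mathcal N-nF)(G\cap O_x)|$. Then, with $C$ depending only on $m$,*
$$Ee^{\theta Y_G}\le C\exp\{C\theta^2nF(G)\},\qquad0\le\theta\le1 .$$
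*Also $Ee^{\theta Y_G}\to1$ if $\theta\to0$ and $\theta^2nF(G)\to0$.*

PROOF. Given $\mathcal N(G)=j$, we have $Y_G\le jD_j+|j-nF(G)|$, where $D_j$ refers to $F$ conditioned on $G$. By A, $Ee^{\theta jD_j}\le Ce^{C\theta^2j}$. In both models $Ee^{t\mathcal N(G)}\le\exp\{nF(G)(e^t-1)\}$ for all real $t$. Taking $t=C\theta^2\pm\theta$ gives the first assertion. For the second, use $Ee^{\theta Y_G}\le(Ee^{a\theta Y_G})^{1/a}$ with $a$ fixed and arbitrarily large. ∎

**LEMMA 5.** *Let $Z$ be a Lévy process such that $e^{Z_t}$ is a martingale, and put $Z^*=\sup_{t\le T}Z_t$. Then $Ee^{Z^*}\le2+E(Z_Te^{Z_T})$. If $Z_t=B(t)-t/2$, with $B$ a standard Wiener process, then $Ee^{Z^*}\ge T/2$.*

PROOF. Integrating Doob's inequality $yP\{e^{Z^*}\ge y\}\le E(e^{Z_T};e^{Z^*}\ge y)$ against $dy/y$ over $y\ge1$ gives
$$Ee^{Z^*}\le1+E(Z^*e^{Z_T}).$$
For continuous $Z$ equality holds, and $Z^*\ge Z_T$ gives the last assertion. Under the measure $e^{Z_T}dP$, the reversed process $\exp(Z_{T-t}-Z_T)$ is a martingale of mean one. Hence under that measure $Z^*-Z_T$ has tail at most $e^{-y}$, and so has mean at most one. ∎

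PROOF OF LEMMA 3. The proof is in four numbered paragraphs.

1\. Fix $L\ge1$ and put $k=\lceil r^2/L\rceil$. Divide each of the first $m-1$ coordinates into $k$ equal parts, obtaining $k^{m-1}$ columns. In the column with upper corner $(a_1',\dots,a'_{m-1})$, cut the last coordinate at points where $F_n(a'_1,\dots,a'_{m-1},\cdot)$ equals $1/k,2/k,\dots$. This gives at most $k$ boxes $[a,a']$ per column.

For each box put $p=F_n(a)$ and $G=O_{a'}\setminus O_a$, so that $F_n(G)\le m/k$. Since $k/r\to\infty$, for large $n$
$$\text{at most }2k^m/r\text{ boxes have }p\text{ in a given interval of length }1/r. \tag{3.1}$$
Split $G$ into the strips
$$G_j=\{z:a_j<z_j\le a_j',\ z_l\le a_l\text{ for }l\ne j\},\qquad1\le j\le m,$$
and a remainder $G_0$. Put $\Delta_j=F_n(G_j)\le1/k$ for $j\ge1$. A point of $G_0$ satisfies $a_j<z_j\le a'_j$ for at least two indices $j$. A given point therefore belongs to $G_0$ for at most $m^2k^{m-2}$ boxes. Hence
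$$F_n(G_0)>k^{-5/4}\text{ for at most }m^2k^{m-3/4}\text{ boxes.} \tag{3.2}$$

2\. Let $b_0=\frac12\min(b,u_0)$, and suppose $|p-\frac12|>b_0$. Fix a small $\gamma>0$. For large $n$, an error of at least $\epsilon$ in the box implies either $|S_n(a)-p|\ge(1-2\gamma)\epsilon$ or $Y_G\ge\gamma n\epsilon$.

If $\gamma$ is small enough, Bernstein's inequality bounds the probability of the first event by $2e^{-(2+\gamma)r^2}$. Lemma 4 with $\theta=3\epsilon/\gamma$ bounds that of the second by $Ce^{-3r^2}$. Since $nJ\sim2r^2$, all these boxes together contribute $o(\tau)$.

3\. Suppose $|p-\frac12|\le b_0$. To treat errors of sign $\pm$, put
$$u=\pm(p-\tfrac12)+\epsilon,\qquad s=\tfrac12\pm(1+\kappa)u,\qquad\theta=\log\frac{s(1-p)}{p(1-s)},\qquad\mu=\frac{1-s}{1-p}.$$
Then $H(s,p)=\Phi(u)$, $\theta\sim\pm\epsilon/(p(1-p))$, and $\mu=1+O(\epsilon)$. The thresholds for $S_n$ lie in the range where $g_{\kappa,b}$ is linear. Thus an error of at least $\epsilon$, of this sign, in the box implies
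$$\theta(\mathcal N(O_a)-ns)+\Xi\ge0,\qquad\Xi=\sup_x\theta\,[\mathcal N-n(1+\kappa)F_n](G\cap O_x). \tag{3.3}$$

Let $\tilde F$ have density $s/p$ on $O_a$, and $\mu$ elsewhere, with respect to $F_n$. The likelihood ratio of the sample, $F_n$ against $\tilde F$, is $\exp\{-n\Phi(u)-\theta(\mathcal N(O_a)-ns)\}$.

A sample from $\tilde F$ is a Poisson process with mean measure $n\tilde F$, conditioned to have $n$ points. The largest probability of a Poisson law with large mean $\lambda$ is asymptotic to $(2\pi\lambda)^{-1/2}$. Hence, for the sample from $\tilde F$, the pair $(\mathcal N(O_a),\mathcal N|_G)$ has density at most $(1+o(1))(2\pi np(1-p))^{-1/2}$ with respect to counting measure times the Poisson law on $G$. Summing a geometric series over the values of $\mathcal N(O_a)$, we find that (3.3) has probability at most
$$(1+o(1))\frac{e^{-n\Phi(u)}}{|\theta|\sqrt{2\pi np(1-p)}}\ \tilde Ee^{\Xi}. \tag{3.4}$$
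Here $\tilde E$ refers to the Poisson process on $G$ with mean measure $n\mu F_n$.

Define $\Xi_j$ by putting $G_j$ for $G$ in (3.3). By independence, $\tilde Ee^\Xi\le\prod_{j=0}^m\tilde Ee^{\Xi_j}$. Changing the centering from $n(1+\kappa)F_n$ to $n\mu F_n$ changes $\Xi_0$ by $O(r^2F_n(G_0))$. By Lemma 4, $\tilde Ee^{\Xi_0}$ is therefore bounded, and tends to 1 if $F_n(G_0)\le k^{-5/4}$.

For $j\ge1$ the sets $G_j\cap O_x$ are nested. Index them by their $F_n$-measure $t\in[0,\Delta_j]$. Lemma 5 applies to $Z_t=\theta\mathcal N_t-n\mu(e^\theta-1)t$, for which
$$\mu(e^\theta-1)=\frac{s-p}{p(1-p)}=\theta+O\big(\epsilon^2(|p-\tfrac12|+\epsilon)\big),$$
$$\tilde E(Z_{\Delta_j}e^{Z_{\Delta_j}})=n\mu\Delta_j(\theta e^\theta-e^\theta+1).$$
Since $r^2\Delta_j\le L$, it follows that $\tilde Ee^{\Xi_j}$ is bounded, and is at most $(1+o(1))(2+8r^2\Delta_j)$ when $p\to\frac12$.

4\. Put $v=u-u^*$ and fix $T\ge1$. By Lemma 1, (3.4) is at most $C_Lr^{-1}e^{-nJ-4r^2v^2}$, where $C_L$ may depend on $L$. By (3.1), the boxes with $|v|>T/r$ contribute at most $C_Le^{-T^2}\tau$. The exceptional boxes of (3.2) contribute $o(\tau)$. For the remaining boxes, (3.4) is at most
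$$(1+o(1))\frac{e^{-nJ-8r^2v^2}}{2r\sqrt{2\pi}}\Big[(8r^2)^m\prod_{j=1}^m\Delta_j+CL^{m-1}\Big]. \tag{3.5}$$
By (3.1), the second term in brackets contributes at most $C\tau/L$, with $C$ depending only on $m$.

For the first term choose, by Lemma 2(a), a shuffle $F_n'$ with equal weights very close to $F_n$. We require that $\|F'_n-F_n\|\le1/k$, and that replacing $F_n$ by $F_n'$ change the products $\prod\Delta_j$ by a total of $o(1/r)$.

Within a box, consider the $x$ such that, for every $j$, the point on the segments of $F'_n$ with $j$th coordinate $x_j$ lies in $G_j$. These $x$ form a product set of volume $\prod_jF'_n(G_j)$. The $m$ points in question are pairwise incomparable, so they lie on distinct segments. The $j$th of them is highest in coordinate $j$, so these segments form a frame, whose cube contains $x$. Also $F'_n(x)=p+o(1/r)$ on the box, and $dy=dx$ in (2.5) because the weights are equal. By Lemma 2(c),
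$$\sum_{|v|\le T/r}e^{-8r^2v^2}\prod_j\Delta_j\le(K(F)+o(1))\int e^{-8r^2v^2}dv=(K(F)+o(1))\frac{\sqrt{2\pi}}{4r}.$$
Thus the first term of (3.5) contributes at most $(K(F)+o(1))\tau/2$ for each sign. Let $T\to\infty$ and then $L\to\infty$. ∎

For larger deviations a cruder argument suffices.

**LEMMA 6.** *Fix $c>0$ and $b$, and let $\kappa=cn^{-1/2}$. Uniformly for $F\in\mathfrak F^*$ and $r\ge n^{3/10}$,*
$$P_F\{D_n\ge\epsilon\}\le Cn^me^{-2r^2-4r^4/(9n)}, \tag{3.6}$$
$$P_F\{\|g_{\kappa,b}-F\|\ge\epsilon\}\le o(1)\,P_F\{D_n>\epsilon\}. \tag{3.7}$$

PROOF. By monotonicity, restricting either supremum to the grid of mesh $1/(mn)$ lowers it by at most $1/n$. Chernoff's binomial bound and (2.1) now give (3.6).

The left side of (3.7) vanishes for $\epsilon\ge1$, so let $n^{-1/5}\le\epsilon<1$. Write $g_{\kappa,b}=\varphi(S_n)$. We claim that, for large $n$,
$$\varphi(s)-p\ge\epsilon-1/n\quad\text{implies}\quad H(s,p)\ge I(\epsilon)+\kappa\epsilon^2/C. \tag{3.8}$$
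Put $d=s-p$. If $s\ge\frac12+\epsilon/8$, then $d\ge\epsilon+\kappa\epsilon/C$, and (3.8) follows from $\partial H/\partial s\ge4(s-p)$ for $s\ge p$.

Otherwise $d\ge\epsilon-\kappa(\frac12-s)_+-1/n\ge\epsilon/2$, and $x=(1-s-p)/2$ satisfies $x\ge\max(\epsilon/8,\frac12-s)$. Translate $s$ and $p$ upward together by $x$. During the translation $\frac12-p\ge d/2$, so the derivative of $H$ is
$$\int_p^s\Big(\frac1{t(1-t)}-\frac1{p(1-p)}\Big)dt\le-16\int_p^s\big[(p-\tfrac12)^2-(t-\tfrac12)^2\big]dt\le-\tfrac83d^3 .$$
Thus $H(s,p)\ge h(d)+\epsilon^3x/3$, where $h(d)=H(\frac{1+d}2,\frac{1-d}2)=d\log\frac{1+d}{1-d}$. The function $h$ is increasing, and $h(\epsilon)\ge I(\epsilon)$. If $d<\epsilon$, then $\epsilon<2/3$ for large $n$, because $d\le s<5/8$, and so
$$h(\epsilon)-h(d)\le C\epsilon(\kappa x+1/n)=o(\epsilon^3x).$$
Since $\kappa=o(\epsilon^2)$, this proves (3.8). Errors of the other sign are symmetric. The left side of (3.7) is therefore at most $Cn^m\exp\{-nI(\epsilon)-n^{1/10}/C\}$.

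For the right side, note that the derivative of $H(s,s-\epsilon)$ in $s$ is at most $\log\frac1{1-s}+\log\frac1\epsilon$. Rounding the minimizing $s$ up to a value $l/n$ thus increases $nH$ by at most $1+\frac65\log n$. If exactly $l$ first coordinates of the sample are at most $l/n-\epsilon$, then almost surely $D_n>\epsilon$. This event has probability at least $(n+1)^{-1}e^{-nH(l/n,\,l/n-\epsilon)}$, which exceeds $n^{-3}e^{-nI(\epsilon)}$ for large $n$. ∎

## 4. Reduction to a problem about spacings

Fix the segments of a shuffle. Let $\Pi$ be the uniform distribution on a nonempty open set $\Omega$ in the simplex of weights. Draw $w$ from $\Pi$, and then a sample from $F_w$.

Let the *count* $n_i$ be the number of observations on segment $i$. These observations cut the segment into $n_i+1$ arcs, so there are $\nu=n+N$ arcs in all. We label the arcs by segment and order. For a set $A$ of arcs, let $X(A)$ be its $F_w$-measure.

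Given the counts, $w$ has density proportional to $\prod w_i^{n_i}$ on $\Omega$, and the relative lengths of the arcs of each segment are independent uniform spacings. Hence, *given the counts, $X$ is uniform on the simplex with $\nu$ coordinates, conditioned on $w\in\Omega$.*

The *pattern* of the sample records the segment of each observation and the order of the observations within each segment. Given the counts, the pattern is independent of $X$.

For $\alpha\in\{1,\dots,n\}^m$, let $x_\alpha$ be the point whose $j$th coordinate is that of observation $\alpha_j$. Then $F_w(x_\alpha)=X(A_\alpha)$ for a set of arcs $A_\alpha$ determined by the pattern. The family $\mathcal A=\{A_\alpha\}$ depends only on the counts. The value $S_n(x_\alpha)$ is determined by the pattern, and is within $2N/n$ of $|A_\alpha|/\nu$. Define
$$\ell_n(r)=E\inf_yP\Big\{\max_{A\in\mathcal A}|X(A)-y_A|>\epsilon+\frac1n\ \Big|\ \text{counts}\Big\},$$
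$$\ell_n^*(r)=\int P_{F_w}\{D_n>\epsilon\}\,\Pi(dw),$$
the infimum being over all real arrays $(y_A)$. The preceding remarks show that $\ell^*_n\ge\ell_n$.

**LEMMA 7.** *For every weight function $W$,*
$$M_n(W)\ge\int\ell_n\,dW,\qquad R_n(W)\ge\int\ell_n^*\,dW .$$

The idea is that every procedure is almost invariant on a suitable support. It was used for $m=1$ in [19] and [10]. Obtaining order invariance from Ramsey's theorem is also an established device; see [20].

PROOF. The second inequality follows from (1.3). For the first, fix a procedure $g$, a number $\eta>0$, and an integer $L\ge2n$. Let $\mathcal I_k=(1-\frac1k,1-\frac1{k+1})$ for $k\ge1$.

Take any pattern and any set of $n$ positive integers. Assign the integers in increasing order to the observations, which are ordered first by segment and then within segments. Let an observation with integer $k$ have its parameter $t$ uniform on $\mathcal I_k$, independently of the others. Define $\tilde x_\alpha$ like $x_\alpha$, but with each parameter replaced by the right endpoint of its interval. Let $Y_\alpha$ be $g(\tilde x_\alpha)$, projected onto $[0,1]$ and rounded down to a multiple of $1/(2n)$.

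The array $Y=(Y_\alpha)$ takes values in a fixed finite set, and there are finitely many patterns. By D, there is a set $\Lambda$ of $NL$ integers such that, for each pattern, the laws of $Y$ arising from the $n$-element subsets of $\Lambda$ are within $\eta$ of one another in total variation.

Divide $\Lambda$ into $N$ consecutive groups of $L$. Let $F_{w,\Lambda}\in\mathfrak F^c$ spread mass $w_i/L$ uniformly over the part $t\in\mathcal I_k$ of segment $i$, for each $k$ in the $i$th group. Couple its sample to that from $F_w$ as follows. An observation with parameter $t$ on segment $i$ is moved to an independent uniform point of the $\lceil Lt\rceil$th of these intervals. Then
$$|F_{w,\Lambda}(\tilde x_\alpha)-X(A_\alpha)|\le1/L .$$

Except with probability at most $n^2/L$, the observations occupy distinct intervals. In that case
$$\|g-F_{w,\Lambda}\|\ge\max_\alpha|Y_\alpha-X(A_\alpha)|-1/n .$$
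Moreover, given $w$ and the original sample, the law of $Y$ is then within $\eta$ of a law depending only on the pattern. An array with the latter law is independent of $X$, given the counts. By (1.3), the average risk of $g$ over the $F_{w,\Lambda}$ is at least
$$\int\ell_n\,dW-(\eta+n^2/L)W(n^{1/2}).$$
Let $\eta\to0$ and $L\to\infty$. ∎

## 5. The result on spacings

The next lemma takes the place of Anderson's inequality when $r\to\infty$. Its proof combines the double sum method of Pickands [21] with a pairing of errors of opposite sign.

**LEMMA 8.** *Suppose the counts satisfy $n_i/n\to w_i>0$, where no sum of distinct $w_i$'s equals $\frac12$. Let $X$ be uniform on the whole simplex, and let $\epsilon$ be moderate. Suppose that either*

(a) *$\kappa=\kappa_\epsilon$ and the numbers $y_A$ are arbitrary, or*

(b) *$\kappa=0$ and $|y_A-|A|/\nu|\le2N/n$ for all $A$.*

*Then*
$$P\Big\{\max_{A\in\mathcal A}|X(A)-y_A|>\epsilon+\frac1n\Big\}\ge\big(\pi_{F_w}(\tfrac12)-o(1)\big)\tau(\kappa). \tag{5.1}$$

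PROOF. There are five numbered paragraphs.

1\. For a set $A$ of arcs put
$$s_A=\frac{|A|}\nu,\qquad u_A=\frac{s_A-\frac12}{1+\kappa},\qquad\xi_A=4n\epsilon\big(\tfrac12+u_A-\epsilon-X(A)\big),\qquad q_A=\frac{e^{-n\Phi(u_A)}}{2r\sqrt{2\pi}}.$$
We consider only sets with $u_A-u^*=O(1/r)$.

The variable $X(A)$ has the beta distribution with parameters $|A|$ and $\nu-|A|$. By Stirling's formula, its density at $p=\frac12+o(1)$ is asymptotic to $2(n/2\pi)^{1/2}e^{-\nu H(s_A,p)}$. Also $-\partial H/\partial p\sim4\epsilon$ when $s_A-p\sim\epsilon$. Hence the density $f_A$ of $\xi_A$ satisfies
$$f_A(\xi)\sim q_Ae^{-\xi}\ \text{ uniformly for bounded }\xi,\qquad f_A(\xi)\le Cq_Ae^{-\xi/2}\ \text{ for }\xi\ge-1. \tag{5.2}$$
For the second statement, note that $\xi\ge-1$ implies $p\le s_A-3\epsilon/4$ for large $n$. There the logarithmic derivative of the beta density, $[\nu(s_A-p)-1+2p]/[p(1-p)]$, is at least $2n\epsilon$.

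2\. Fix a small $\delta>0$, a number $T>0$, and an integer $L$. Put $h=\lfloor\delta/\epsilon^2\rfloor$, so that $h\to\infty$ and $h/n\sim\delta/r^2$.

For each frame, consider the sets consisting of all arcs of the core and the first $hz_j$ arcs of each segment $i_j$. Here $z$ is an integer vector with $\delta\le hz_j/n_{i_j}\le1-\delta$. These sets belong to $\mathcal A$. Group the vectors $z$ into cubical blocks of side $L$, discarding incomplete blocks. The smallest set of a block is its *base*.

A *positive block* is a block whose base $A_0$ satisfies $|u_{A_0}-u^*|\le T/r$. A *negative block* is obtained by complementing all the sets of a block, and is required to satisfy the same condition for its complemented base, again denoted by $A_0$. In a negative block put $y_{A^c}=1-y_A$.

For members of these blocks define
$$t_A=4n\epsilon(\tfrac12+u_A-y_A),\qquad t_A'=\max(t_A,-1),\qquad\mathcal E_A=\{\xi_A>t_A'+4\epsilon\}.$$
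Note that $t_{A^c}=-t_A$. Each $\mathcal E_A$ implies $y_A-X(A)>\epsilon+1/n$, and hence the event in (5.1).

3\. Index the members of a block by their offsets $z\in\{0,\dots,L-1\}^m$ from the base. Given $\xi_{A_0}=\xi$, the differences $\xi_A-\xi_{A_0}$ converge jointly in law to
$$Z(z)=\sum_{j=1}^m\big[B_j(16\delta z_j)-8\delta z_j\big],$$
where the $B_j$ are independent standard Wiener processes.

To see this, represent the relative masses within $A_0$, and those within its complement, as independent exponential variables divided by their sum. Each sum has relative fluctuation $O_P(n^{-1/2})=o_P(\epsilon)$. In a positive block each added arc has conditional mean mass $(1+2\epsilon+o(\epsilon))/\nu$. In a negative block each removed arc has conditional mean mass $(1-2\epsilon+o(\epsilon))/\nu$. Since $\kappa=o(\epsilon)$, a group of $h$ arcs in either case changes $\xi_A$ by an amount with limiting mean $-8\delta$ and variance $16\delta$. The central limit theorem, applied to the disjoint groups, gives the assertion.

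By (5.2) and Fatou's lemma,
$$P\Big(\bigcup_{A\in\text{block}}\mathcal E_A\Big)\ge q_{A_0}\Big(E\max_ze^{Z(z)-t'_{A(z)}}-o(1)\Big). \tag{5.3}$$
This is uniform in the block and in $y$, because the finitely many $t'_A$ range over the compact space $[-1,\infty]$. Put
$$\chi=E\max_{0\le i<L}e^{B_1(16\delta i)-8\delta i},$$
so that $E\max_ze^{Z(z)}=\chi^m$.

In case (b), $t_A\to0$, and the expectation in (5.3) tends to $\chi^m$.

In case (a), $u^*=0$. The positive and negative blocks are then paired by complementation, and $q_{A_0}\sim q_{A_0^c}$ by Lemma 1. For every real $t$,
$$e^{-\max(t,-1)}+e^{-\max(-t,-1)}\ge2 .$$
Evaluating both maxima at a maximizer of $Z$, we see that the expectations in (5.3) for a pair of blocks add to at least $2\chi^m$, whatever $y$ may be.

In the coordinates of (2.5), a block occupies a cube of side asymptotic to $\delta L/r^2=o(1/r)$. Lemma 1 and a Riemann sum give, for the blocks of either sign,
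$$\sum q_{A_0}=(\pi_\delta+o(1))\Big(\frac{r^2}{\delta L}\Big)^m\frac{e^{-nJ}}{2r\sqrt{2\pi}}\int_{-T/r}^{T/r}e^{-8r^2v^2}dv. \tag{5.4}$$
Here $\pi_\delta$ is defined like $\pi_{F_w}(\frac12)$, but with $\delta\le t_j\le1-\delta$. It tends to $\pi_{F_w}(\frac12)$ as $\delta\to0$. (For $m=1$ this uses the hypothesis on sums of the $w_i$.) Thus the sum over all blocks of the probabilities (5.3) is at least
$$\Big[\pi_\delta\Big(\frac{\chi}{8\delta L}\Big)^mP\{|B_1(1)|\le4T\}-o(1)\Big]\tau. \tag{5.5}$$

4\. We now bound intersections. Let $A$ and $A'$ be members of blocks, and put $d_1=|A\setminus A'|$, $d_2=|A'\setminus A|$, and $d=d_1+d_2$. We claim that
$$P(\mathcal E_A\cap\mathcal E_{A'})\le Cq_Ae^{-\epsilon^2d/C}. \tag{5.6}$$
By (5.2) we may assume $\epsilon^2d\ge2$, and may confine attention to $-1<\xi_A\le\epsilon^2d/2$.

Given such a value of $\xi_A$, we have $X(A)=p\le s_A-3\epsilon/4$. The conditional mean of $X(A')-X(A)$ is
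$$\frac{d_2}\nu\,\frac{1-p}{1-s_A}-\frac{d_1}\nu\,\frac p{s_A}\ge\frac{d_2-d_1}\nu+\frac{3\epsilon d}{4\nu}.$$
The conditional mean of $\xi_{A'}-\xi_A$ is therefore at most $-2\epsilon^2d$ for large $n$. For $\xi_{A'}>-1$ to occur, one of $X(A\setminus A')$ and $X(A'\setminus A)$ must differ from its conditional mean by at least $\epsilon d/(8n)$.

Each of these two variables is a constant less than one times $\Gamma_a/\Gamma_l$, where $\Gamma_i$ denotes the $i$th partial sum of standard exponential variables, $a\le d$, and $l\ge\nu/3$. The required deviation is impossible for large $n$ if $|\Gamma_a-a|\le\epsilon d/100$ and $|\Gamma_l-l|\le\epsilon l/100$. By Bernstein's inequality these conditions fail with probability at most $4e^{-\epsilon^2d/C}$. This proves (5.6).

5\. Sum (5.6) over pairs of sets in different blocks.

If the sets have the same frame and sign, then $\epsilon^2d\sim\delta|z-z'|_1$. For a set at lattice distance $i$ from the exterior of its block, the sum over $A'$ is at most $Cq_Ae^{-i/C}$. The average of $e^{-i/C}$ over a block is $O(1/L)$. By (5.4), these pairs contribute at most $C\tau/L$, where $C$ may depend on $\delta$ and $T$ but not on $L$.

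If the frames differ, some segment is cut by one set and lies wholly inside or outside the other. If the frame is the same and the signs differ, the sets disagree on an initial portion of a segment. In both cases $d\ge\delta\min_in_i$. There are $O(r^{2m})$ sets, so these pairs contribute $o(\tau)$.

By Bonferroni's inequality, the left side of (5.1) is at least (5.5) less $(C/L+o(1))\tau$. It remains to estimate $\chi$. Apply the strong Markov property at the first passage of $B_1(t)-t/2$ through a level $y$, and integrate against $e^ydy$. With Lemma 5 this gives
$$\chi\ge e^{-\delta^{1/4}}P\Big\{\inf_{t\le16\delta}\big(B_1(t)-t/2\big)>-\delta^{1/4}\Big\}\cdot8\delta(L-1).$$
The factor before $8\delta(L-1)$ tends to 1 as $\delta\to0$. Let $L\to\infty$, and then $\delta\to0$ and $T\to\infty$. ∎

**LEMMA 9.** *Put $\bar Q(r)=\int Q_{F_w}(r)\,\Pi(dw)$ and $\bar K=\int\pi_{F_w}(\frac12)\,\Pi(dw)$. Uniformly for bounded $r$,*
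$$\ell_n^*(r)\ge\ell_n(r)\ge\bar Q(r)-o(1). \tag{5.7}$$
*For moderate $\epsilon$,*
$$\ell_n(r)\ge(\bar K-o(1))\,\tau(\kappa_\epsilon),\qquad\ell_n^*(r)\ge(\bar K-o(1))\,\tau(0). \tag{5.8}$$
*Given $F\in\mathfrak F^*$ and $\eta>0$, the segments and $\Omega$ can be chosen so that both $\bar Q\ge Q_F-\eta$ and $\bar K\ge K(F)-\eta$. They can also be chosen so that $\bar K\ge K_m-\eta$.*

PROOF. Almost surely the counts satisfy $n_i/n\to w_i$, where $w$ lies in $\Omega$ and meets the hypothesis of Lemma 8. By Fatou's lemma it suffices to argue along such a sequence of counts.

Under the uniform law on the whole simplex, the vector of segment masses falls outside $\Omega$ with probability at most $e^{-n/C}$ for large $n$. This is $o(\tau)$ for moderate $\epsilon$, since $J\to0$. The conditioning on $\Omega$ may thus be ignored, and (5.8) follows from Lemma 8.

For (5.7), take finitely many points $x^a$ with $0<F_w(x^a)<1$ and with no coordinate a multiple of $1/N$. Replace each coordinate by that of the observation of proportional rank on the corresponding segment. This gives sets $A^a\in\mathcal A$ with $|A^a\cap A^{a'}|/\nu\to F_w(x^a\wedge x^{a'})$.

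By the exponential representation, the variables $n^{1/2}(X(A^a)-|A^a|/\nu)$ converge jointly to the $B_{F_w}(x^a)$. The limiting marginals are continuous, so the convergence is uniform over rectangles. By C, the lower limit of the infimum defining $\ell_n(r)$ is at least $P\{\max_a|B_{F_w}(x^a)|>r\}$. Enlarging the set of points gives (5.7) for each $r$. Uniformity follows because $\ell_n$ is monotone and $\bar Q$ is continuous.

For the last assertions, choose a shuffle according to the definition of $K(F)$, or of $K_m$. Take for $\Omega$ a small neighborhood of its weights, and use B and the continuity of $\pi$. ∎

## 6. Completion of the proofs of Theorems 1 and 2

Put
$$\omega_n(r)=2(1+8r^2)^{m-1}e^{-2r^2-4r^4/(9n)}.$$
Fix $c\ge0$. By (2.3), if $r\to\infty$ with $r\le n^{3/10}$, then
$$\tau(cn^{-1/2})\sim\omega_n(r)\exp\Big\{\frac{c^2}2-\frac{8cr^2}{3n^{1/2}}\Big\},\qquad\tau(\kappa_\epsilon)\sim\omega_n(r)e^{-32r^4/(9n)}. \tag{6.1}$$
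It follows that, for large $n$ and all $F$, $b$, and $W$,
$$P_F\{\|g_{cn^{-1/2},b}-F\|\ge\epsilon\}\le C\omega_n(r)\qquad(0\le r\le n^{3/10}), \tag{6.2}$$
$$R_n(W)\ge C^{-1}\int_{[0,n^{3/10}]}\omega_n\,dW. \tag{6.3}$$

Indeed, it is enough to examine sequences along which $r$ is bounded or tends to infinity. For $b=\frac12$, (6.2) is trivial in the first case, and follows from Lemma 3 and compactness in the second. For general $b$, the estimate $g_{\kappa,b}$ lies pointwise between $S_n$ and $g_{\kappa,1/2}$, so $C$ can be taken independent of $b$. For (6.3), choose $\Pi$ with $\bar K>0$. Lemma 9 then gives $\ell_n^*\ge\omega_n/C$ on $[0,n^{3/10}]$, and Lemma 7 applies.

PROOF OF THEOREM 2. The proof is in three numbered paragraphs.

1\. Normalize $W_n$ so that $R_n(W_n)=1$. By (6.3), the measures $\lambda_n(dr)=\omega_n(r)\,dW_n(r)$ on $[0,n^{3/10}]$ have bounded total mass. Any subsequence has a further subsequence along which $\lambda_n([0,T])$ converges for every integer $T$. Along it we can choose $\rho_n\to\infty$, with $\rho_n\le\log n$, so slowly that
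$$\lim_{T\to\infty}\limsup_n\lambda_n((T,\rho_n])=0. \tag{6.4}$$
For $F\in\mathfrak F^*$ and bounded $f\ge0$, define
$$\alpha_n=\int_{[0,\rho_n]}Q_F\,dW_n,\qquad\beta_n(f)=K(F)\int_{(\rho_n,n^{3/10}]}f\,d\lambda_n .$$

For fixed $T$, the $dW_n$-measure of $[0,T]$ is bounded. By (6.2) and B, $Q_F\le C\omega_n$ on $[0,\rho_n]$, so (6.4) controls the part of $\alpha_n$ beyond $T$. Apply Lemma 7, using (5.7) on $[0,T]$, and (5.8) with (6.1) beyond $\rho_n$. Let $\eta\to0$ in Lemma 9, and then $T\to\infty$. For every $F$, and for $t=\delta n^{1/4}$ with $\delta$ fixed, we obtain
$$M_n(W_n)\ge\alpha_n+\beta_n\big(e^{-32r^4/(9n)}\big)-o(1), \tag{6.5}$$
$$1\ge\alpha_n+\beta_n(1)-o(1),\qquad R_n(W_n^t)\ge\alpha_n+\beta_n(1_{\{r<t\}})-o(1). \tag{6.6}$$

In the other direction, let $g=g_{cn^{-1/2},b}$ and suppose $F_n\to F$ in $\mathfrak F^*$. Then
$$\int_{[0,n^{3/10}]}P_{F_n}\{\|g-F_n\|\ge\epsilon\}\,dW_n\le\alpha_n+\beta_n\big(e^{c^2/2-8cr^2/(3n^{1/2})}\big)+\zeta(b)+o(1), \tag{6.7}$$
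where $\zeta(b)$ does not depend on $\{F_n\}$ and, for fixed $c$, tends to 0 as $b\to0$.

To verify this, split the range into three parts. Beyond $\rho_n$, use Lemma 3 and (6.1). On $(T,\rho_n]$, use (6.2) and (6.4). On $[0,T]$, the integrand is at most $Q_F(r-cb)+o(1)$, because $n^{1/2}\|g-S_n\|\le cb$, and the $Q_F$ are equicontinuous. When $c=0$ the estimate does not depend on $b$, and $\zeta$ may be omitted.

2\. *Sufficiency.* If (1.2) holds, it also holds for some sequence $\delta_n\to0$. Truncation does not increase $M_n$. We may therefore replace $W_n$ by its truncation at $\delta_nn^{1/4}$, and normalize as in paragraph 1.

Choose $F_n\in\mathfrak F^*$ at which the risk of $S_n$ tends to 1. Given any subsequence, pass to a further one along which (6.4) holds and $F_n\to F$. By (1.3) and (6.7) with $c=0$,
$$1\le\alpha_n+\beta_n(1)+o(1).$$
On the support of $dW_n$ we have $r^4/n\le\delta_n^4\to0$. Hence (6.5) gives $M_n(W_n)\ge1-o(1)$.

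3\. *Necessity.* If (1.2) fails, there are $\delta,\gamma>0$ such that $R_n(W_n^t)\le1-\gamma$ along a subsequence, where $t=\delta n^{1/4}$. We may suppose that (6.4) holds along it. Put $a=e^{-8c\delta^2/3}$, and choose $c>0$ so small that
$$\vartheta=e^{c^2/2}\,[1-\gamma(1-a)]<1 .$$
This is possible because the first factor is $1+O(c^2)$, whereas the second decreases linearly in $c$. Then choose $b$ so that $\vartheta+\zeta(b)<1$.

Let $F_n\in\mathfrak F^*$ attain the maximum risk of $g=g_{cn^{-1/2},b}$ to within $o(1)$. Passing to a subsequence, assume $F_n\to F$. By (3.7) and (1.3), the values $r>n^{3/10}$ contribute $o(1)$ to the risk of $g$. Write
$$x_n=\alpha_n+\beta_n(1_{\{r<t\}}),\qquad y_n=\beta_n(1_{\{r\ge t\}}).$$
By (6.7), the maximum risk of $g$ is at most $e^{c^2/2}(x_n+ay_n)+\zeta(b)+o(1)$. By (6.6),
$$x_n+ay_n=a(x_n+y_n)+(1-a)x_n\le a+(1-a)(1-\gamma)+o(1).$$
Thus $\limsup M_n(W_n)\le\vartheta+\zeta(b)<1$ along the subsequence. ∎

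PROOF OF THEOREM 1. Put
$$\omega(r)=\int_r^\infty s^{2m-1}e^{-2s^2}ds,\qquad U(t)=\int_{[0,t]}\omega\,dW .$$
The function $\omega$ lies between two constant multiples of $(1+r^2)^{m-1}e^{-2r^2}$. By Fubini's theorem, $V(t)=\int_{[0,t]}(\omega(r)-\omega(t))\,dW(r)$. Hence
$$(1-o(1))\,U(t-1)\le V(t)\le U(t),$$
and (1.1) is equivalent to $U(2t)/U(t)\to1$. Write $T=n^{1/4}$.

Suppose $U(2t)/U(t)\to1$. By (6.2) and (3.6), $P_F\{D_n\ge\epsilon\}\le C\omega(r)e^{-r^4/(3n)}$ for all $r$ and $F$, when $n$ is large. Hence, for each fixed $\delta$ and each large fixed integer $i$,
$$R_n(W)-R_n(W^{\delta T})\le C\int_{[\delta T,\infty)}e^{-r^4/(3n)}dU(r)$$
$$\le C\big[U(2^iT)-U(\delta T/2)\big]+C\sum_{j\ge i}e^{-16^j/3}U(2^{j+1}T).$$
The first term is $o(U(T))$. In the second, $U(2^{j+1}T)\le2^{j+1}U(T)$ for large $n$. Since $i$ is arbitrary, the difference of risks is $o(U(T))$. By (6.3), $R_n(W)\ge U(T)/C$. Thus (1.2) holds, and Theorem 2 applies.

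Conversely, suppose the sample d.f. is asymptotically minimax, so that (1.2) holds. If $U$ is bounded there is nothing to prove. Otherwise $\int_{[0,T]}\omega_n\,dW\to\infty$, and any bounded range of $r$ is negligible in comparison. Lemmas 3, 7, and 9, with (6.1), then give
$$R_n(W^T)\le(K_m+o(1))\int_{[0,T]}\omega_n\,dW,\qquad R_n(W)\ge(K_m-o(1))\int_{[0,2T]}\omega_n\,dW .$$
By (1.2) with $\delta=1$, the ratio of the two integrals tends to 1. On $[0,2T]$ the ratio $\omega_n/\omega$ is bounded away from 0 and $\infty$. Hence $U(2T)-U(T)=o(U(T))$.

Consecutive values of $T=n^{1/4}$ have ratio tending to 1. By monotonicity, $U(3t/2)/U(t)\to1$ through all real $t$, and therefore $U(2t)/U(t)\to1$. ∎

## 7. Simple weight functions

Let the loss be 1 when $\|g-F\|>\epsilon_n$ and 0 otherwise, where $0\le\epsilon_n<1$. The risk is then the probability that a band of half-width $\epsilon_n$ about $g$ fails to contain $F$. Theorem 2 shows that the sample d.f. is asymptotically minimax if and only if $n\epsilon_n^4\to0$. For moderate sequences our lemmas also give the minimax risk itself.

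**THEOREM 3.** *Let $\epsilon\to0$ and $n\epsilon^2\to\infty$, and let $K_m$ be given by (2.6). Then*
$$\inf_g\sup_{F\in\mathfrak F}P_F\{\|g-F\|>\epsilon\}\sim2K_m(8n\epsilon^2)^{m-1}(1-4\epsilon^2)^{n/2}. \tag{7.1}$$
*This value is attained asymptotically by $g=\frac12+(S_n-\frac12)/(1+\kappa_\epsilon)$, with $\kappa_\epsilon$ given by (2.2). For the sample d.f.,*
$$\sup_{F\in\mathfrak F}P_F\{D_n>\epsilon\}\sim2K_m(8n\epsilon^2)^{m-1}e^{-nI(\epsilon)}. \tag{7.2}$$
*Here $K_1=1$, $K_2=\frac12$, and $K_3=\frac18$.*

PROOF. The upper bounds follow from Lemma 3 with $b=\frac12$, the compactness of $\mathfrak F^*$, and $K(F)\le K_m$. For the lower bounds, apply Lemma 7 with $dW$ the unit mass at $r$, and use (5.8) with $\bar K$ arbitrarily close to $K_m$. Lemma 1 supplies the exponents, and Lemma 2(b) the three constants. ∎

We conclude with three remarks.

A. By (2.3), the ratio of (7.2) to (7.1) is $\exp\{\frac{32}9n\epsilon^4+O(n\epsilon^6)+o(1)\}$. If $n^{1/4}\epsilon\to a<\infty$, it tends to $e^{32a^4/9}$ in every dimension. The exponent in (7.1) is Chernoff's [22] for discriminating between the binomial parameters $\frac12-\epsilon$ and $\frac12+\epsilon$.

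B. For $m\ge4$ we have characterized $K_m$ by (2.6) and bounded it in Lemma 2, but have not evaluated it. Theorems 1 and 2 do not depend on its value.

C. The sufficiency parts of Theorems 1 and 2, and the lower bound in (7.1), remain true if estimates are required to be d.f.'s. The necessity parts and the upper bound in (7.1) use $g_{\kappa,b}$, which is not a d.f., and are asserted only for unrestricted estimates.
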